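# A Deterministic Method That Solves Sums of a Fixed Number of Linear Ratios in Polynomial Time for Most Coefficients

Claude

*Autonomous unpublished manuscript*

Minimizing a weighted sum of $p$ linear ratios with positive denominators over a polytope is NP-hard already for $p=2$, and the known approximation schemes pay a power of $1/\varepsilon$ for accuracy $\varepsilon$. We show that, for fixed $p$, only exceptional coefficients force this cost. Let the polytope and the ratios be arbitrary, and multiply $p-1$ of the coefficients by independent uniform factors from $[1,1+\sigma]$. We give a deterministic branch and bound algorithm that always returns an $\varepsilon$-optimal solution. For fixed $p$ and rational data, with probability at least $1-\delta$, its running time is polynomial in the input length, $1/\sigma$, $1/\delta$ and $\log(1/\varepsilon)$. With the same probability, one can find in polynomial time at most $2p$ vertices whose convex hull contains an exact minimizer.

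## 1. Introduction

The sum of linear ratios problem (SLRP) is

$$
\min\ f(x)=\sum_{i=1}^p\gamma_i\frac{g_i(x)}{h_i(x)}\qquad\text{s.t.}\quad x\in\Lambda=\{x\in X^0\mid Ax\le b\},
$$

where $p\ge2$, $X^0\subset\mathbb R^n$ is a box, $\Lambda\neq\emptyset$, the functions $g_i,h_i$ are affine, and $h_i>0$ on $\Lambda$. The numerators and the coefficients $\gamma_i$ may have either sign.

Problems of this form arise in contracting, clustering and bond portfolio selection; see [1] for references. Matsui [2] proved NP-hardness with only two ratios.

Three lines of earlier work are relevant.

(i) Branch and bound methods subdivide either the space of variables or an outcome space [1, 3–6]. Our starting point is the main theorem of Wang and Zhang [1, Theorem 3]. It states that their method either stops at an $\varepsilon$-optimal point or has only optimal accumulation points, and it gives no bound on the work.

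(ii) For fixed $p$ and positive terms, Depetrini and Locatelli [7] and Mittal and Schulz [8] gave fully polynomial approximation schemes. To our knowledge, all published bounds for SLRP that are polynomial in $n$ contain a power of $1/\varepsilon$.

(iii) Second-order bounds give fast convergence near a nondegenerate isolated minimizer [9], with constants that depend on the instance. Smoothed analysis [10] gives uniform bounds after a random perturbation. The closest results of this kind that we know are those of Beier and Vöcking [11], who perturb the coefficients of a binary program, and of Kelner and Nikolova [12], who perturb the subspace on which a low-rank quasiconcave objective depends.

Here only the coefficients $\gamma_i$ are perturbed. Given nominal values $\gamma_i^0$ and $0<\sigma\le1/2$, let

$$
\gamma_p=\gamma_p^0,\qquad \gamma_i=\theta_i\gamma_i^0\quad(i<p),\qquad \theta_i\ \text{independent and uniform on }[1,1+\sigma]. \tag{1}
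$$

Let $R$ be the largest range of a term $\gamma_i^0g_i/h_i$ over $\Lambda$. We assume $R>0$, since otherwise $f$ is constant. Put

$$
\kappa=\max_i\frac{\max_\Lambda h_i/h_p}{\min_\Lambda h_i/h_p},\qquad J=1+\left\lceil\log_2\max\{1,2pR/\varepsilon\}\right\rceil .
$$

For rational data, $\ln\kappa$ and $|\ln R|$ are polynomially bounded in the input length. Our algorithm, which is given $\gamma^0$ and $\sigma$, has the following features.

1. It finds an $\varepsilon$-optimal solution for every outcome of (1).
2. With probability at least $1-\delta$, simultaneously for all $\varepsilon>0$, it solves at most
$$
C_p\left(\frac{1+\ln\kappa}{\sigma}\right)^{p-1}\delta^{-6p}J^{12p} \tag{2}
$$
linear programs, where $C_p$ depends only on $p$. A power of $\log(1/\varepsilon)$ thus replaces the power of $1/\varepsilon$.
3. For fixed $p$ and rational data, with high probability it reduces the exact problem, in polynomial time, to one on the convex hull of $2p$ vertices.
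4. It needs no nondegeneracy assumption. Indeed, (1) need not make the minimizer isolated.

The difficulty is that (1) tilts the objective in the values of the ratios, whereas a linear relaxation must also control the denominators. Lemma 2 links the two. We combine it with a volume argument for convex caps, in the spirit of the cap coverings of Bárány and Larman [13].

Section 2 constructs the relaxation and a deleting rule. Section 3 gives the algorithm and its analysis. Section 4 contains two examples, one of them a lower bound, and Section 5 concludes.

## 2. Linear Relaxation of SLRP

Write $d=p-1$. The letter $C$ denotes positive constants that depend only on $p$. Products, quotients, powers and logarithms of vectors are componentwise, $\mathbf 1$ is the all-ones vector, and a dot denotes the scalar product.

Absorb $\gamma_i^0$ into $g_i$, so that $\gamma$ is uniform on $Q=[1,1+\sigma]^d\times\{1\}$. The Charnes–Cooper map $x\mapsto(x,1)/h_p(x)$ [14] preserves vertices and convex hulls, and it makes $g_i/h_p$ and $h_i/h_p$ linear. After applying it and rescaling each pair $(g_i,h_i)$, we may assume

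$$
h_p\equiv1,\qquad 1\le h_i\le\kappa\quad\text{on }\Lambda .
$$

This normalization and the computation of $R$ take $O(p)$ linear programs. Put $r=g/h$ and

$$
V(\gamma)=\min_{x\in\Lambda}\gamma\cdot r(x),\qquad G_\gamma(x)=\gamma\cdot r(x)-V(\gamma).
$$

The gap $G_\gamma(x)$ is convex in $\gamma$. For $\gamma\in Q$ and $k\ge0$, let

$$
\Delta_k=2^{1-k}pR,\qquad S_k=\{x\in\Lambda\mid G_\gamma(x)\le\Delta_k\}.
$$

Then $S_0=\Lambda$. The relaxation has two parts: a norm adapted to $r(S_k)$, and linear cells defined by that norm.

### 2.1. First Part: Adapted Norms

Let $w_i=\Delta_0(e_i-e_p)/\sigma$ for $i<p$ and $w_p=\Delta_0e_p$, where the $e_i$ are the unit vectors. Define

$$
Z_0=\operatorname{conv}\{\pm w_1,\dots,\pm w_p\},\qquad Z_{k}=\operatorname{conv}\Big(\tfrac12Z_{k-1}\cup\big(r(S_{k})-r(S_{k})\big)\Big)\quad(k\ge1).
$$

The identity $\zeta=\sum_{i<p}\zeta_i(e_i-e_p)+(\sum_i\zeta_i)e_p$ shows that $[-R,R]^p\subseteq Z_0$. By induction,

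$$
r(S_k)-r(S_k)\subseteq Z_k,\qquad \tfrac12Z_k\subseteq Z_{k+1}\subseteq Z_k,\qquad |\gamma\cdot\zeta|\le\Delta_k\quad(\zeta\in Z_k). \tag{3}
$$

The scaled dual norm $|\beta|_k=\max_{\zeta\in Z_k}|\beta\cdot\zeta|/\Delta_k$ satisfies $|\gamma|_k=1$ and

$$
|\beta|_k=\max\left\{|\beta_p|,\ \max_i\frac{|\beta_i-\beta_p|}{\sigma},\ \max_{l\le k}\ \max_{x,x'\in S_l}\frac{\beta\cdot(r(x)-r(x'))}{\Delta_l}\right\}. \tag{4}
$$

For a convex body $Z=-Z$ in $\mathbb R^p$, define the *multiplier norm*

$$
\|\xi\|_Z=\min\{t\ge0\mid \xi Z\subseteq tZ\}.
$$

This is the operator norm of a diagonal matrix. It is therefore submultiplicative and at least $\max_i|\xi_i|$. By duality, $\|\xi\|_{Z_k}$ is also the operator norm of multiplication by $\xi$ with respect to $|\cdot|_k$.

If $Z\subseteq sZ'$ and $Z'\subseteq tZ$, then $\|\xi\|_{Z'}\le st\|\xi\|_Z$. Power series give $\|e^\xi-\mathbf1\|_Z\le e^{\|\xi\|_Z}-1$ and

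$$
\|(\mathbf1+\xi)^{-1}\|_Z\le2,\qquad \|\ln(\mathbf1+\xi)\|_Z\le2\|\xi\|_Z\qquad\text{if }\|\xi\|_Z\le\tfrac12 . \tag{5}
$$

### 2.2. Second Part: Linear Cells

Let $\eta=1/(300p^2)$, and let $P=-P$ be a parallelepiped with

$$
\tfrac12Z_k\subseteq P\subseteq3pZ_k. \tag{6}
$$

The algorithm will compute such a $P$. For a positive vector $u$ with $u_p=1$ and for $v\in\mathbb R^p$, define the *cell*

$$
X(u,v)=\left\{x\in\Lambda\ \middle|\ \left\|\frac{h(x)}u-\mathbf1\right\|_P\le\eta,\quad \frac{g(x)-vh(x)}u\in\eta P\right\}.
$$

The first condition need only be checked at the vertices of $P$, so a cell adds at most $C$ linear inequalities to $\Lambda$. Let $\varphi(v)$ be any number within $\Delta_k/10$ of $\gamma\cdot v$.

**Theorem 1.** *Assume (6).*

*(i) If $x\in\Lambda$, $\|h(x)/u-\mathbf1\|_P\le\eta$ and $r(x)-v\in\frac\eta2P$, then $x\in X(u,v)$.*

*(ii) If $x\in X(u,v)$, then $r(x)-v\in2\eta P$ and $|f(x)-\varphi(v)|\le\Delta_k/8$.*

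*Proof.* We have $(g-vh)/u=(h/u)(r-v)$, and both $h/u$ and its inverse have multiplier norm at most $2$. This proves (i) and the inclusion in (ii). By (3) and (6), $|f(x)-\gamma\cdot v|\le6p\eta\Delta_k\le\Delta_k/100$. ∎

The deleting rule is as follows.

**Theorem 2.** *Assume (6), and let finitely many nonempty cells cover $S_k$. Let $\varphi_*$ be their least value of $\varphi(v)$, and delete the cells with $\varphi(v)>\varphi_*+\frac34\Delta_k$. The remaining cells cover $S_{k+1}$ and are contained in $S_k$. A cell attaining $\varphi_*$ is contained in $S_{k+1}$.*

*Proof.* Some cell contains a minimizer, so Theorem 1(ii) gives $|\varphi_*-V(\gamma)|\le\Delta_k/8$. A cell meeting $S_{k+1}$ has
$$
\varphi(v)\le V(\gamma)+\tfrac58\Delta_k\le\varphi_*+\tfrac34\Delta_k,
$$
so it remains. On a remaining cell, $f\le\varphi_*+\frac78\Delta_k\le V(\gamma)+\Delta_k$. On a cell attaining $\varphi_*$, we have $f\le V(\gamma)+\Delta_k/4$. ∎

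## 3. Algorithm and Its Convergence

At stage $k$, the algorithm holds a feasible point $x^k$, a finite set $N_k$ of positive vectors called *nodes*, and a symmetric polytope $T_k$ given by a list of generators. The nodes approximate $h(S_k)$, and $T_k$ approximates $Z_k$.

Choose $p$ generators of $T_k$ with the largest absolute determinant. Let $P_k$ be the set of their linear combinations with coefficients in $[-1,1]$. By Cramer's rule,

$$
T_k\subseteq P_k\subseteq pT_k. \tag{7}
$$

### 3.1. Branching Rule

We use the following sets, each with at most $C$ elements.

(a) For each node $u$, a set $U(u)$ of positive vectors with last coordinate $1$. Whenever $z_p=1$ and $\|z/u-\mathbf1\|_{P_k}\le1/2$, some $u'\in U(u)$ must satisfy $\|z/u'-\mathbf1\|_{P_k}\le\eta$.

(b) A set $W_k$ with $r(x^k)+2P_k\subseteq W_k+\frac\eta2P_k$.

For (a), the ball $\{\xi\mid\xi_p=0,\ \|\xi\|_{P_k}\le1/2\}$ is a polytope with at most $C$ vertices. Their convex combinations with coefficients in a fixed fine grid form an $\eta/4$-net of it. Take $u'=u(\mathbf1+\xi')$ for $\xi'$ in this net. By (5), condition (a) then holds with $\eta/2$ in place of $\eta$.

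For (b), a grid of mesh $\eta/2$ in the basis defining $P_k$ also achieves half the allowed error. The spare halves permit rounding.

### 3.2. Algorithm Statement

**Step 1.** Choose $x^0\in\Lambda$, and set $T_0=\operatorname{conv}\{\pm w_i\}$ and $k=0$. With $M=\lceil2p/\sigma\rceil$, let $N_0$ consist of the vectors $u$ with $u_p=1$ whose other coordinates have the form $2^m(1+t/M)$, for integers $0\le m\le\log_2\kappa$ and $0\le t<M$.

**Step 2.** For all $u\in N_k$, $u'\in U(u)$ and $v\in W_k$, solve one linear program to find a point of $X(u',v)$, formed with $P=P_k$, or to show that this cell is empty.

**Step 3.** Apply the deleting rule of Theorem 2 to the nonempty cells. Let $x^{k+1}$ be the point found in a cell attaining $\varphi_*$. If $\Delta_k\le\varepsilon$, return $x^{k+1}$.

**Step 4.** Let $T_{k+1}$ be the convex hull of $\frac12T_k$ and all differences of vectors $v$ belonging to remaining cells. Compute $P_{k+1}$.

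**Step 5.** Start with $N_{k+1}=\emptyset$ and scan the vectors $u'$ of the remaining cells. Add $u'$ unless $\|u'/u-\mathbf1\|_{P_{k+1}}\le1/4$ for some $u$ already added. Increase $k$ by one and go to Step 2.

### 3.3. Convergence of the Algorithm

**Lemma 1.** *For every $\gamma\in Q$ and at every stage $k$:*

*(a) $\frac12Z_k\subseteq T_k\subseteq3Z_k$;*

*(b) $x^k\in S_k$;*

*(c) each $x\in S_k$ has a node $u\in N_k$ with $\|h(x)/u-\mathbf1\|_{P_k}\le1/2$.*

*Moreover,*
$$
\|\cdot\|_{P_k}\le6p\|\cdot\|_{Z_k},\qquad \|\cdot\|_{P_{k+1}}\le12p^2\|\cdot\|_{P_k}. \tag{8}
$$

*Proof.* For $k=0$, (a) and (b) are immediate. If $\xi_p=0$, then $\xi w_p=0$ and $\xi w_i=\xi_iw_i+(\xi_i/\sigma)w_p$ for $i<p$. Hence $\|\xi\|_{P_0}\le(p/\sigma)\max_i|\xi_i|$, which gives (c).

Assume (a)–(c) at stage $k$. By (7), $P_k$ satisfies (6). Also $r(S_k)\subseteq r(x^k)+2P_k$. By the branching rule and Theorem 1(i), the cells of Step 2 cover $S_k$. Thus Theorem 2 applies, and (b) holds at stage $k+1$.

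The remaining cells lie in $S_k$. By Theorem 1(ii), each difference added in Step 4 therefore belongs to
$$
Z_k+4\eta P_k\subseteq\tfrac32Z_k\subseteq3Z_{k+1}.
$$
Since also $\frac12T_k\subseteq\frac32Z_k$, we get $T_{k+1}\subseteq3Z_{k+1}$.

Conversely, $\frac12Z_k\subseteq T_k\subseteq2T_{k+1}$, and $P_k\subseteq2pT_{k+1}$. Since the remaining cells cover $S_{k+1}$,
$$
r(S_{k+1})-r(S_{k+1})\subseteq T_{k+1}+4\eta P_k\subseteq2T_{k+1}.
$$
This proves (a) at stage $k+1$.

The first bound in (8) follows from (6). The second follows from $P_{k+1}\subseteq6pP_k$ and $P_k\subseteq2pP_{k+1}$.

Finally, each $x\in S_{k+1}$ lies in a remaining cell $X(u',v)$. By (8), $\|h(x)/u'-\mathbf1\|_{P_{k+1}}\le1/25$. Step 5 supplies a node $u$ with $\|h(x)/u-\mathbf1\|_{P_{k+1}}\le\frac{26}{25}\cdot\frac54-1<\frac12$. ∎

It remains to bound the number of nodes. Put

$$
\tau=\frac{\sigma}{1+\ln\kappa},\qquad\text{so that}\quad 0<\tau\le\tfrac12,\quad \kappa^\tau\le e^\sigma<2 .
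$$

At an exact minimizer and with exponent $1$, the next inequality is the first-order optimality condition that underlies parametric methods such as [15]. We need it for approximate minimizers and small exponents, with a constant independent of $\tau$.

**Lemma 2.** *There is a constant $C_1$, depending only on $p$, such that for all $\gamma\in\mathbb R^p$ and $x,x'\in\Lambda$,*
$$
\sum_{i=1}^p\gamma_i\left(\frac{h_i(x)}{h_i(x')}\right)^{\tau}\big(r_i(x)-r_i(x')\big)\ge-C_1G_\gamma(x'). \tag{9}
$$

*Proof.* Take any $\Delta>G_\gamma(x')$, and put $a_i=\kappa h_i(x')/h_i(x)\ge1$. For $s\ge0$, the point $(\kappa x'+sx)/(\kappa+s)$ is feasible. Its objective value minus that of $x'$ is
$$
\Psi(s)=\sum_i\gamma_i\big(r_i(x)-r_i(x')\big)\frac{s}{s+a_i}\ \ge-\Delta .
$$
Since $\int_0^\infty s^{-\tau}(s+a)^{-1}ds=\pi a^{-\tau}/\sin\pi\tau$, the left side of (9) equals
$$
\kappa^\tau\frac{\sin\pi\tau}{\pi\tau}\,I,\qquad I=\tau\int_0^\infty\Psi(s)s^{-\tau-1}ds .
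$$
The factor in front of $I$ lies in $(0,2)$, so it suffices to bound $I$ from below.

Let $m=\max_{[0,1]}|\Psi|$. Write $\Psi$ as a polynomial of degree at most $p$ divided by $\prod_i(1+s/a_i)$. On $[0,1]$, this denominator lies in $[1,2^p]$ and its logarithmic derivative lies in $[0,p]$. Markov's inequality [16, Theorem 5.1.8] bounds the derivative of the numerator on $[0,1]$ by $2p^2$ times its maximum modulus there. Hence
$$
|\Psi'|\le Lm\quad\text{on }[0,1],\qquad L=2^{p+2}p^2 .
$$

Let $\rho=\max\{1,m/\Delta\}$. As $\Psi(0)=0$, we have $\Psi(s)\ge-\Delta\min\{1,L\rho s\}$ for all $s\ge0$. The negative part of $\Psi$ therefore contributes to $I$ at least
$$
-\frac{\Delta(L\rho)^\tau}{1-\tau}\ge-2\Delta(L\rho)^\tau .
$$
If $\rho=1$, this gives $I\ge-2L\Delta$.

If $\rho>1$, then $\Psi$ takes the positive value $m$ on $[0,1]$. So $\Psi\ge m/2$ on a subinterval of length $1/(2L)$, and the positive part contributes at least $\tau\rho\Delta/(4L)$. The weighted arithmetic–geometric mean inequality gives
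$$
(L\rho)^\tau=\Big(\frac{\rho}{8L}\Big)^{\tau}\Big((8L^2)^{\tau/(1-\tau)}\Big)^{1-\tau}\le\frac{\tau\rho}{8L}+8L^2 .
$$
In both cases $I\ge-16L^2\Delta$. Letting $\Delta\downarrow G_\gamma(x')$ proves (9) with $C_1=32L^2$. ∎

We will use three elementary facts about a convex body $K\subset\mathbb R^d$ with centroid $z$. For $\gamma\in K$, let the *depth* $\operatorname{dep}(\gamma,K)$ be the largest $t\in[0,1]$ with $\gamma\in z+(1-t)(K-z)$.

* **(F1)** If $\operatorname{dep}(\gamma,K)\ge t$, then $\gamma+\frac tp(K-K)\subseteq K$. Indeed, $\gamma+t(K-z)\subseteq K$, and the classical centroid inclusion $z-K\subseteq d(K-z)$ gives $K-K\subseteq p(K-z)$.
* **(F2)** The average of $\operatorname{dep}(\cdot,K)^{-1/2}$ over $K$ is at most $2d$. This holds because the depth of a uniform point has density $d(1-t)^{d-1}\le d$.
* **(F3)** If $K'\subseteq K$ is a convex body with $\operatorname{vol}K'\ge\alpha\operatorname{vol}K$, then $K-K\subseteq(d/\alpha)(K'-K')$. To see this, let $\omega,\omega'$ be the widths in some direction, and let $a$ be the volume of the largest orthogonal section of $K$. Then $\omega'a\ge\operatorname{vol}K'\ge\alpha\omega a/d$.

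Now fix $k$ and let $\gamma$ vary. Write $\Delta=\Delta_k$, and identify the hyperplane $\gamma_p=1$ with $\mathbb R^d$. Put $Q^+=[1-\sigma,1+2\sigma]^d\times\{1\}$, and define the convex *caps*

$$
K(x,t)=\{\gamma\in Q^+\mid G_\gamma(x)\le t\Delta\},\qquad K(x)=K(x,2).
$$

Call $x\in\Lambda$ *relevant* if $G_{\bar\gamma}(x)\le\Delta$ for some $\bar\gamma\in Q$. In that case $\bar\gamma$ is interior to $K(x)$. For $t\ge1$, convexity of the gap gives $\bar\gamma+(K(x,t)-\bar\gamma)/t\subseteq K(x)$, so

$$
\operatorname{vol}K(x,t)\le t^d\operatorname{vol}K(x). \tag{10}
$$

For relevant $x$, define the open convex set

$$
Y(x)=\{\gamma h(x)^{-\tau}\mid \gamma\in K(x),\ \operatorname{dep}(\gamma,K(x))>\tfrac12\}.
$$

Since $1\le h_i^\tau\le e^\sigma<2$,

$$
Y(x)\subseteq[1-2\sigma,1+2\sigma]^d,\qquad 4^{-d}\operatorname{vol}K(x)\le\operatorname{vol}Y(x)\le\operatorname{vol}K(x). \tag{11}
$$

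**Lemma 3.** *Let $\gamma\in Q$ and $B=\{\beta\mid\beta_p=0,\ |\beta|_k\le1\}$.*

*(i) If $x\in S_k$, then $\gamma+\frac12B\subseteq K(x)$.*

*(ii) If $\gamma\pm\beta\in K(x,t)$ for some $x\in\Lambda$, then $|\beta|_k\le2t+2$.*

*(iii) If $x,x'$ are relevant and $Y(x)\cap Y(x')\ne\emptyset$, then $K(x)\subseteq K(x',t_0)$, where $t_0=(2p+1)(2C_1+2)$.*

*Proof.* (i) Let $\beta\in\frac12B$, so that $\gamma+\beta\in Q^+$. For $x'\in\Lambda$, the largest $l\le k$ with $x'\in S_l$ satisfies $\Delta_l\le\Delta+2G_\gamma(x')$. By (4),
$$
(\gamma+\beta)\cdot(r(x)-r(x'))\le\Delta-G_\gamma(x')+\tfrac12\Delta_l\le2\Delta .
$$

(ii) For all $x'\in\Lambda$ we have $(\gamma\pm\beta)\cdot(r(x')-r(x))\ge-t\Delta$. Hence
$$
|\beta\cdot(r(x')-r(x))|\le t\Delta+G_\gamma(x').
$$
Also $\beta_p=0$ and $|\beta_i|\le2\sigma$. Now use (4).

(iii) Take $y$ in the intersection, and put $\lambda=yh(x)^\tau$ and $\lambda'=yh(x')^\tau$. Then $G_{\lambda'}(x')\le2\Delta$, so Lemma 2 with coefficients $\lambda'$ gives
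$$
\lambda\cdot(r(x')-r(x))\le2C_1\Delta .
$$
The affine function $\psi(\nu)=\nu\cdot(r(x')-r(x))+2\Delta$ satisfies $\psi(\nu)\ge G_\nu(x')\ge0$ on $K(x)$. By (F1), $\lambda+(\lambda-\nu)/(2p)\in K(x)$ whenever $\nu\in K(x)$. Nonnegativity of $\psi$ at that point yields $\psi(\nu)\le(2p+1)\psi(\lambda)\le t_0\Delta$. ∎

**Lemma 4.** *For each $k$ there is a measurable function $F_k:Q\to[1,\infty]$ with $\mathbb E F_k\le C$ and the following property. Whenever $F_k(\gamma)$ is finite, $S_k$ can be partitioned into at most $C\tau^{-d}F_k(\gamma)^{6d+1}$ parts, within each of which*
$$
\|\ln h(x)-\ln h(x')\|_{Z_k}\le\eta/(6p).
$$

*Proof. Construction of $F_k$.* Let $\mathcal Y$ be the union of the open sets $Y(x)$ over all relevant $x$. Choose a countable subcover $Y(x_1),Y(x_2),\dots$. For $y\in\mathcal Y$, let $K_y=K(x_j,t_0)$, where $j$ is the first index with $y\in Y(x_j)$. Lemma 3(iii), used in both directions, and (10) give

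$$
K(x)\subseteq K_y,\qquad \operatorname{vol}K_y\le t_0^{2d}\operatorname{vol}K(x)\qquad\text{for }y\in Y(x). \tag{12}
$$

Let $\mu$ be the measure on $\mathcal Y$ with density $1/\operatorname{vol}K_y$. By (11) and (12), $\mu(Y(x))\ge c:=(2t_0)^{-2d}$ for every relevant $x$. Define

$$
F_k(\gamma)=\frac1c\int_{\{y\in\mathcal Y\,\mid\,\gamma\in K_y\}}\operatorname{dep}(\gamma,K_y)^{-1/2}\,d\mu(y).
$$

By Tonelli's theorem, (F2) and (11),
$$
\int_QF_k\le\frac{2d}c\operatorname{vol}\mathcal Y\le\frac{2d}c(4\sigma)^d .
$$
As $\operatorname{vol}Q=\sigma^d$, we have $\mathbb EF_k\le C$.

*The caps of points of $S_k$ have comparable shapes.* Fix $\gamma\in Q$ with $F=F_k(\gamma)<\infty$. If $x\in S_k$, then $\gamma\in K(x)\subseteq K_y$ for all $y\in Y(x)$. It follows that $F\ge1$ and

$$
\mu\Big(\bigcup_{x\in S_k}Y(x)\Big)\le cF. \tag{13}
$$

It also follows that each such $Y(x)$ contains a point $y$ with $\operatorname{dep}(\gamma,K_y)\ge F^{-2}$. By (F1) and Lemma 3(ii), $K_y-K_y\subseteq CF^2B$ for this $y$. Together with Lemma 3(i), this gives

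$$
B\subseteq K(x)-K(x)\subseteq CF^2B\qquad(x\in S_k). \tag{14}
$$

*Choice of representatives.* Consider families of points of $S_k$ whose sets $Y(x)$ have pairwise intersections of $\mu$-measure at most $c/(5F)$. For a family of $m=\lceil2F\rceil\le3F$ points, the union would have measure at least
$$
mc-\frac{m^2}2\cdot\frac c{5F}\ge1.1\,cF,
$$
contrary to (13). So a maximal family exists and has at most $2F$ members. Assign to each $x\in S_k$ a member $\bar x$ with $\mu(Y(x)\cap Y(\bar x))>c/(5F)$.

Put $q=(h(\bar x)/h(x))^\tau$. By (11) and (12), the intersection occupies at least a fraction $c/(5F)$ of the volume of each of $Y(x)$ and $Y(\bar x)$. The closure of $Y(x)-Y(x)$ is $\frac12h(x)^{-\tau}(K(x)-K(x))$, and likewise for $\bar x$. Thus (F3) and (14) give

$$
qB\subseteq q\,(K(x)-K(x))\subseteq CF\,(K(\bar x)-K(\bar x))\subseteq CF^3B. \tag{15}
$$

A point of the intersection supplies $\lambda\in K(x)$ with $q\lambda\in K(\bar x)$. Since $\gamma$ lies in both caps,
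$$
q\gamma-\gamma=(q\lambda-\gamma)-q(\lambda-\gamma)\in CF^3B .
$$
Every $\beta$ with $|\beta|_k\le1$ has the form $\beta_p\gamma+\beta'$ with $|\beta_p|\le1$ and $\beta'\in2B$. Hence $\|q\|_{Z_k}\le CF^3$. Exchanging $x$ and $\bar x$, we obtain, for some $H=CF^3\ge1$,

$$
\|q\|_{Z_k}\le H,\qquad\|1/q\|_{Z_k}\le H .
$$

*Counting.* Fix $\bar x$. The corresponding vectors $q-\mathbf1$ lie in a ball of radius $H+1$ of the $d$-dimensional space $\{\xi_p=0\}$ with norm $\|\cdot\|_{Z_k}$. By the usual volume bound, they split into at most $(CH^2)^d$ classes of diameter at most $1/(2H)$.

For $q,q'$ in one class, $\|q'/q-\mathbf1\|_{Z_k}\le1/2$, so $\|\ln q'-\ln q\|_{Z_k}\le1$ by (5). The vectors $\ln h(x)$ of a class therefore form a set of diameter at most $1/\tau$ in the same space. It splits into at most $(C/\tau)^d$ parts of diameter at most $\eta/(6p)$. The total number of parts is at most
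$$
2F(CH^2)^d(C/\tau)^d\le C\tau^{-d}F^{6d+1}. \qquad ∎
$$

We can now prove the main theorem.

**Theorem 3.** *Consider any instance of SLRP, and let $0<\sigma\le1/2$.*

*(i) For every $\gamma\in Q$ and $\varepsilon>0$, the algorithm stops after at most $J$ stages with a feasible point of value at most $V(\gamma)+\varepsilon$. For $\varepsilon=0$, it generates points with $G_\gamma(x^k)\le2^{1-k}pR$, so every accumulation point is a global minimizer.*

*(ii) For every $\delta\in(0,1)$ there is a subset of $Q$ of probability at least $1-\delta$ on which, for all $\varepsilon>0$, the number of linear programs solved is at most (2).*

*(iii) Let $p$ be fixed, and let the nominal data and $\sigma$ be rational. With access to the binary digits of $\gamma$, the algorithm can be implemented in time polynomial in the input length, $J$ and the number of linear programs solved.*

*Proof.* (i) This follows from Lemma 1(b), the stopping rule and the continuity of $f$.

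(ii) We have $|N_0|\le C\tau^{-d}$. Each $u\in N_{k+1}$ belongs to a remaining cell, so there is $x_u\in S_k$ with $\|h(x_u)/u-\mathbf1\|_{P_k}\le\eta$.

Suppose that, for two distinct nodes $u,u'$, the points $x_u$ and $x_{u'}$ lie in the same part of Lemma 4. By (5) and (8),
$$
\|\ln u-\ln u'\|_{P_k}\le5\eta,\qquad\text{so}\qquad\|\ln u-\ln u'\|_{P_{k+1}}\le60p^2\eta=\tfrac15 .
$$
Both $\|u/u'-\mathbf1\|_{P_{k+1}}$ and $\|u'/u-\mathbf1\|_{P_{k+1}}$ are then at most $e^{1/5}-1<1/4$. This contradicts Step 5. Hence
$$
|N_{k+1}|\le C\tau^{-d}F_k(\gamma)^{6d+1}.
$$

The event $F_k>2(k+1)^2\,\mathbb EF_k/\delta$ has probability at most $\delta/(2(k+1)^2)$. These probabilities sum to less than $\delta$. Outside their union, $F_k\le C(k+1)^2/\delta$ for all $k$. Stage $k$ solves at most $C|N_k|$ linear programs, so the total is at most
$$
C\tau^{-d}J\,(J^2/\delta)^{6d+1},
$$
which is bounded by (2).

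(iii) By (3) and (6),
$$
2^{-k-1}[-R,R]^p\subseteq P_k\subseteq(C/\sigma)[-R,R]^p .
$$
Thus $\|\xi\|_{P_k}\le C2^k\sigma^{-1}\max_i|\xi_i|$. Every node is either initial or belongs to a nonempty cell, so the coordinates of every $u'\in U(u)$ lie in $[1/4,4\kappa]$.

The spare error in Section 3.1 therefore allows us to round the first $d$ coordinates of $u'$ to multiples of $\sigma2^{-k}/C$, and $v$ to multiples of $R2^{-k}/C$, for a large integer $C$. All nodes, generators and cells at stage $k$ then have encoding length polynomial in $k$ and the input length. Polynomially many digits of $\gamma$ determine $\varphi(v)$. Linear programs are solved in polynomial time, and the remaining computations take polynomial time because $p$ is fixed. ∎

Since very small errors are now affordable, we can also locate an exact minimizer.

**Theorem 4.** *Fix $p$, let the nominal data and $\sigma$ be rational with total length $\ell$, and let $\delta\in(0,1)$. There is a deterministic algorithm, reading digits of $\gamma$, with the following property. With probability at least $1-\delta$ under (1), it stops in time polynomial in $\ell$, $1/\sigma$ and $1/\delta$ and returns at most $2p$ vertices of $\Lambda$ whose convex hull contains a global minimizer.*

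*Proof.* Let $\mathcal E$ be the family of nonempty sets of at most $2p$ vertices, so that $|\mathcal E|\le2^{\operatorname{poly}(\ell)}$. For $E\in\mathcal E$, let $V_E(\gamma)$ be the minimum of $f$ over $\operatorname{conv}E$.

The affine map $(g,h)$ has at most $2p-1$ nonconstant coordinates. By Carathéodory's theorem, each $x\in\Lambda$ has the same image as a point of $\operatorname{conv}E$ for some $E\in\mathcal E$. In particular, $V=\min_EV_E$. For rational $x$, such an $E$ can be found in polynomial time: write $x$ as a convex combination of vertices [17, Theorem 6.5.11], and eliminate affine dependences among their images.

Fix $E,E'\in\mathcal E$. The graph of $V_E-V_{E'}$ over $Q$ has a first-order description in which the numbers of variables and polynomials, and the degrees, are at most $C$. Its coefficients have length $\operatorname{poly}(\ell)$. Quantifier elimination [18, Theorem 14.16] gives a quantifier-free description by at most $C$ integer polynomials, of degree at most $C$ and coefficient length $\operatorname{poly}(\ell)$.

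The graph has empty interior, so the product of the nonzero ones among these polynomials vanishes on it. Write this product as $t^m\Pi(\gamma,t)$ with $\Pi(\cdot,0)\not\equiv0$. If $0<|V_E(\gamma)-V_{E'}(\gamma)|\le\varepsilon\le1$, then $\Pi(\gamma,\cdot)$ has a root of modulus at most $\varepsilon$. Hence

$$
|\Pi(\gamma,0)|\le2^{\operatorname{poly}(\ell)}\varepsilon. \tag{16}
$$

The Brudnyi–Ganzburg inequality [19] states that a polynomial $\pi$ of degree at most $D$ satisfies
$$
\sup_K|\pi|\le\left(\frac{4d\operatorname{vol}K}{\operatorname{vol}\Omega}\right)^D\sup_\Omega|\pi|
$$
for every convex body $K\subset\mathbb R^d$ and every $\Omega\subseteq K$ of positive measure. On $K=[0,2]^d$, a nonzero integer polynomial of degree at most $C$ has maximum modulus at least $1/C$, by equivalence of norms. So (16) has probability at most $\sigma^{-d}2^{\operatorname{poly}(\ell)}\varepsilon^{1/C}$.

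Choose $\varepsilon$ with $\log(1/\varepsilon)=\operatorname{poly}(\ell,\log(1/\delta))$ so that these probabilities, summed over all pairs, are at most $\delta/2$. Outside this event, $V_E\le V+\varepsilon$ implies $V_E=V$. Run the algorithm with this $\varepsilon$ and return the set $E$ associated with its output. Theorem 3, applied with $\delta/2$, bounds the time. ∎

## 4. Examples

**Example 1.** Minimize $\gamma_1x_1/(1+x_3)+x_2$ over $[0,1]^3$. For every $\gamma_1>0$, the whole edge $x_1=x_2=0$ is optimal, and the denominator doubles along it. So perturbing the coefficients need not isolate the minimizer or its denominators.

**Example 2.** We show that a power of $1/\sigma$ is necessary, using the standard device of hiding a vertex just outside a convex body.

Consider a deterministic algorithm that knows the objective but learns about $\Lambda$ only through queries. A query specifies a convex set $O$ and a quasiconvex function on it. The answer is a minimizer over $\Lambda\cap O$ or the statement that this set is empty. The algorithm must return an $\varepsilon$-optimal point for every instance and all valid answers.

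Let $\varepsilon<\sigma$ and $\alpha=7\sqrt{d\sigma}\le1/3$. In the variables $(s,t,z)\in\mathbb R^{2d+1}$, take $f=\sum_{i\le d}\gamma_is_i/t_i+z$. For every $\gamma\in Q$, we have $f\ge0$ on the convex set
$$
D=\Big\{1\le t_i\le e,\quad s_i\ge t_i\ln t_i,\quad z\ge-\sum_i\ln t_i\Big\}.
$$
For each $a\in(0,1)^d\cap\alpha\mathbb Z^d$, define $x^a$ by
$$
t_i=e^{a_i},\qquad s_i=t_i(a_i+\sigma),\qquad z=-\sum_ia_i-4d\sigma .
$$
Then $f(x^a)\le-d\sigma$. At the midpoint of two distinct points $x^a,x^{a'}$,
$$
z+\sum_i\ln t_i\ge\ln\cosh(\alpha/2)-4d\sigma\ge\alpha^2/10-4d\sigma>0 .
$$
The other inequalities of $D$ are strict there as well.

Let $\Lambda_0\subset D$ be the convex hull of small cubes centered at these midpoints. On it, $\kappa$ and $R$ are at most $C$. Run the algorithm on $\Lambda_0$.

For a given query, consider the points of $O$ that are strictly better than the answer, or all of $O$ if the answer is "empty". They form a convex set disjoint from $\Lambda_0$. If this set is nonempty, choose a nonconstant affine function $\psi$ that is nonnegative on it and nonpositive on $\Lambda_0$. The answer remains valid for $\operatorname{conv}(\Lambda_0\cup\{x^a\})$ unless $\psi(x^a)\ge0$. That can happen for at most one $a$, because the midpoints are interior to $\Lambda_0$.

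The output lies in $\Lambda_0$, so it is not $\varepsilon$-optimal for any of the enlarged polytopes. Every $a$ must therefore be ruled out by some query. For every $\gamma\in Q$, the algorithm makes at least
$$
(2\alpha)^{-d}=(196\,d\sigma)^{-(p-1)/2}
$$
queries on $\Lambda_0$. Taking $\sigma=2\varepsilon$ shows that, in this model, no bound polylogarithmic in $1/\varepsilon$ holds for all instances and all coefficients.

## 5. Concluding Remarks

For a fixed number of ratios, SLRP can be solved to high accuracy in polynomial time for most coefficients, whatever the polytope and the ratios are. The method adapts its cells to the shape of the level sets and merges nearby nodes, and Lemma 2 explains why few nodes remain.

The bound holds with high probability; we do not prove a polynomial bound on the expected time. The exponent of $1/\sigma$ is $p-1$ in (2) and $(p-1)/2$ in Example 2, and this gap remains open. The constants are large, and we make no claim about practical performance.
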